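# Optimal low-rank features for kernel sum-of-squares functions: a square-root law and its positivity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel sum-of-squares (kSoS) models are made scalable by replacing the kernel with a rank-$r$ approximation, chosen as it would be for a linear model. But a kSoS function is quadratic in its features, so the features that best approximate the kernel need not be the best for the model. In this work, we determine how small the rank can be. For targets of Hölder smoothness $s>d/2$ on the $d$-dimensional torus that are bounded below by $\delta\ge0$, the rank necessary and sufficient for accuracy $\varepsilon$ is of order
$$\varepsilon^{-d/(2s)}+(\varepsilon+\delta)^{-d/s},$$
provided that $d=1$ or $s\le4$. The optimal error therefore jumps from $r^{-s/d}$ to $r^{-2s/d}$ when $\delta$ crosses the order $r^{-s/d}$. For fixed $\delta>0$, the faster rate holds for every $s>d/2$. It is attained by a sparse set of kernel eigenfunctions, while spectral truncation and the Nyström method miss it. As an application, joint heteroscedastic regression reaches the usual nonparametric rate with the square root of the usual rank.

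Keywords: kernel sum-of-squares, low-rank approximation, statistical learning

## 1 Introduction

Variances, densities and gaps between quantiles are non-negative, and their estimates should be as well. The kernel sum-of-squares (kSoS) model of Marteau-Ferey et al. (2020) enforces this by using a positive semi-definite (PSD) quadratic form in the features of a reproducing kernel Hilbert space (RKHS). Convex losses remain convex, but the unknown is a matrix whose side is the sample size $n$.

Allain and Da Veiga (2026) extended this model to the joint learning of RKHS and kSoS functions. They state their results for kernels of any rank $r$, so that their dual problem only diagonalizes $r\times r$ matrices. To obtain a small rank, they suggest the Nyström method, random Fourier features and randomized SVD, and they use spectral truncation in their experiments. They leave the analysis of the resulting error to future work.

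For linear models, this subject is well understood. The leading eigenfunctions of the kernel are the optimal features (Pinkus 1985), and Nyström features come close to them (Yang et al. 2012; Rudi et al. 2015). A target of smoothness $s$ in dimension $d$ requires about $\varepsilon^{-d/s}$ features for accuracy $\varepsilon$. For kSoS models, the best bounds that we know are those of Rudi and Ciliberto (2021). For sums of squares of Sobolev functions, which include smooth positive targets, they obtain the same count up to logarithms. They also reach the optimal learning rate with about $n^{d/(2s+d)}$ features.

However, a kSoS model with $r$ features has $r(r+1)/2$ parameters. Standard features might waste most of them, or the PSD constraint might make most of them unusable. In this paper we ask which rank-$r$ feature map is best for a kSoS model, and we find that both effects occur. Our contributions are the following:

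- First, we construct $r$ Fourier features that approximate smooth targets to order $r^{-2s/d}$ once the target exceeds a small margin.
- Second, we prove matching lower bounds for arbitrary features. Below a margin of order $r^{-s/d}$, no feature map improves on the linear rate.
- Third, we show that suitably sampled Fourier features achieve the faster rate up to a logarithm, while spectral truncation and the Nyström method do not.
- Fourth, we prove that the joint heteroscedastic estimator of Allain and Da Veiga (2026) has squared error of order $n^{-2s/(2s+d)}$ with rank of order $n^{d/(4s+2d)}$.

Several ingredients come from other fields. Covering many frequencies by the differences of a few is the principle of nested antenna arrays (Pal and Vaidyanathan 2010) and of sparse-ruler covariance estimation (Eldar et al. 2020). Sums of squares from a small subspace are studied in the theory of semi-definite lifts (Lee et al. 2015), where sparse Fourier supports were exploited by Fawzi et al. (2016). Our lower bound uses randomized rank reduction (Barvinok 2002). For $d\ge2$ we also need a uniform version of the fourth-order rate for trigonometric sums of squares of Zhao and Gan (2026).

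Our results concern orders of magnitude on the torus. We do not optimize constants and make no empirical claim.

Section 2 describes low-rank kSoS models and Section 3 gives the optimal rank. Section 4 treats practical approximations and joint learning. Proofs are gathered in Section 6.

## 2 Low-rank kernel sum-of-squares

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$ with its uniform measure, let $e_\omega(x)=e^{2\pi i\omega\cdot x}$, and fix $s>d/2$. We use the periodic Matérn kernel
$$k(x,x')=\sum_{\omega\in\mathbb Z^d}\kappa_\omega e_\omega(x-x'),\qquad \kappa_\omega=(1+\|\omega\|_2^2)^{-s}.$$
Its RKHS $\mathscr H$ is the Sobolev space with norm $\|u\|_{\mathscr H}^2=\sum_\omega|\hat u(\omega)|^2/\kappa_\omega$. The Matérn 5/2 kernel corresponds to $s=(5+d)/2$.

A feature map $\Phi:\mathcal X\to\mathbb R^r$ defines the functions $f_{\mathbf A}(x)=\Phi(x)^\top\mathbf A\Phi(x)$, where $\mathbf A$ ranges over the set $\mathbb S_+^r$ of PSD matrices. If $U$ is the span of the coordinates of $\Phi$, these functions form the closed convex cone
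$$\Sigma(U)=\Big\{\sum_i u_i^2:\ u_i\in U\Big\}.$$
When $U\subset\mathscr H$, we take the coordinates of $\Phi$ orthonormal in $\mathscr H$. The nuclear and Frobenius norms of $\mathbf A$ are then the usual kSoS penalties, and $\sum_iu_i^2$ is represented by a matrix of trace $\sum_i\|u_i\|_{\mathscr H}^2$.

Each low-rank method amounts to a choice of $U$:

- Spectral truncation of the kernel matrix gives the span of the $r$ leading eigenfunctions of the empirical covariance operator on $\mathscr H$.
- The Nyström method gives the span of $r$ sections $k(\cdot,z_i)$.
- A finite set $\Lambda\subset\mathbb Z^d$ gives the Fourier features $U_\Lambda=\operatorname{span}\{\operatorname{Re}e_\omega,\operatorname{Im}e_\omega:\omega\in\Lambda\}$, which are eigenfunctions of $k$.

We write $B_m=\{\omega\in\mathbb Z^d:\|\omega\|_\infty\le m\}$ and $aB_m=\{a\omega:\omega\in B_m\}$. The Hölder norm $\|f\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and of the $(s+1-\lceil s\rceil)$-Hölder constants of those of top order. For a *margin* $\delta\in[0,1/2]$, our target classes are
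$$\mathcal F_\delta=\{f:\|f\|_{C^s}\le1,\ f\ge\delta\},\qquad \mathcal G_\delta=\{f:\|f\|_{\mathscr H}\le1,\ f\ge\delta\}.$$
For $1\le p\le\infty$, the best error achievable at rank $r\ge1$ is
$$w_r(\delta)=\inf_{U\subset L^2,\ \dim U\le r}\ \sup_{f\in\mathcal F_\delta}\ \inf_{\sigma\in\Sigma(U)}\|f-\sigma\|_p .$$
Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $s$ and $d$.

## 3 Optimal rank

Our main result identifies $w_r(\delta)$ on both sides of a threshold.

**Theorem 3.1.** *Assume that $d=1$ or $s\le4$. For all $r\ge1$, $\delta\in[0,1/2]$ and $p\in[1,\infty]$,*
$$w_r(\delta)\asymp\begin{cases}r^{-s/d}&\text{if }\delta\le c\,r^{-s/d},\\ r^{-2s/d}&\text{if }\delta\ge C\,r^{-s/d}.\end{cases}$$
*For $0<\varepsilon\le1$, the smallest $r\ge1$ such that $w_r(\delta)\le\varepsilon$ is of order $\varepsilon^{-d/(2s)}+(\varepsilon+\delta)^{-d/s}$.*

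As the rank grows, the error follows the linear rate until it reaches the order of $\delta$. Multiplying the rank by a constant then brings it to the order of $\delta^2$. The assumption covers the smoothness index of the Matérn 5/2 kernel for $d\le3$.

Theorem 3.1 combines two results that hold for every $s>d/2$. The first uses explicit features that depend on neither $s$ nor $\delta$. For $m=2^J$ and $1\le j\le J$, set
$$\gamma_j=(1+\min(j,J-j))^2,\qquad a_j=2^j\gamma_j,\qquad b_j=\lceil m/\gamma_j\rceil,$$
and, for an integer $C_0$ depending only on $d$,
$$\Lambda_m=B_{C_0m}\cup\bigcup_{j=1}^Ja_jB_{C_0b_j}.\tag{1}$$

**Theorem 3.2.** *Let $\bar s=s$ if $d=1$, and $\bar s=\min(s,4)$ otherwise. We have $|\Lambda_m|\lesssim m^d$. For every $f\in\mathcal F_0$, there is a trigonometric polynomial $P$ such that*
$$\|f-P\|_\infty\le Cm^{-2s}\qquad\text{and}\qquad P+Cm^{-\bar s}\in\Sigma(U_{\Lambda_m}).$$

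The proof is given in Section 6.2. With about $m^d$ features, the model resolves about $m^{2d}$ frequencies. The PSD constraint only costs an additive constant, which a sufficient margin absorbs.

**Theorem 3.3.** *Let $U\subset L^2$ have dimension at most $r$.*

1. *Some $f\in\mathcal F_{1/2}$ is at $L^1$ distance at least $c\,r^{-2s/d}$ from $\Sigma(U)$.*
2. *If $\delta\le c\,r^{-s/d}$, some $f\in\mathcal F_\delta$ is at $L^1$ distance at least $c\,r^{-s/d}$ from $\Sigma(U)$.*

The proof is given in Section 6.3. The first part is a dimension count. The second holds because, at a fixed relative precision, an $r\times r$ PSD model has only $\mathcal O(r)$ effective parameters.

*Proof of Theorem 3.1.* Take the largest $m$ with $\dim U_{\Lambda_m}\le r$. If there is none, then $r$ is bounded and $w_r\le1$ suffices. Theorem 3.2 gives $w_r(\delta)\lesssim r^{-s/d}$ for all $\delta$. If $\delta\ge Cm^{-s}$, we apply it to $f-\delta$. Then $P+\delta\in\Sigma(U_{\Lambda_m})$, so $w_r(\delta)\lesssim r^{-2s/d}$. Theorem 3.3 gives the lower bounds.

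The stated rank is sufficient, by the first upper bound when $\delta\le\varepsilon$ and by the second otherwise. It is necessary, because $w_r(\delta)\le\varepsilon$ forces both $\varepsilon\gtrsim r^{-2s/d}$ and $\max(\varepsilon,\delta)\gtrsim r^{-s/d}$. □

When $d\ge2$ and $s>4$, the same argument gives $w_r(\delta)\asymp r^{-2s/d}$ for $\delta\ge Cr^{-4/d}$. The square-root law thus holds for any fixed margin. In this case, however, we only locate the threshold between the orders $r^{-s/d}$ and $r^{-4/d}$.

## 4 Consequences for statistical learning problems

We now consider targets in the RKHS with a fixed margin, such as a precision function. We first compare low-rank methods and then study a joint learning problem.

### 4.1 Choice of the low-rank approximation

For a fixed margin, it is enough that the differences of the frequencies cover a large box. Let $\Pi_K$ denote Fourier truncation to $B_K$.

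**Proposition 4.1.** *For every $\delta>0$ there is an integer $m_0$ with the following property. If $K\ge m_0$, $\Lambda\supset B_{m_0}$ and $\Lambda-\Lambda\supset B_K$, then every $f\in\mathcal G_\delta$ satisfies*
$$\Pi_Kf\in\Sigma(U_\Lambda),\qquad\|f-\Pi_Kf\|_2\le K^{-s}.$$
*The conditions on $\Lambda$ hold in the following two cases:*

1. *for $\Lambda=B_m\cup mB_m$ with $m\ge m_0$ and $K=m^2$;*
2. *with probability tending to one as $K\to\infty$, when $\Lambda$ consists of $B_{m_0}$ and of each point of $B_K$ kept independently with probability $C(K^{-d}\log K)^{1/2}$.*

The ranks are of order $K^{d/2}$ and $(K^d\log K)^{1/2}$, respectively. In the second case the frequencies are sampled uniformly, and not from the spectral density. To compare with other methods, set
$$\operatorname{err}(U)=\sup_{f\in\mathcal G_{1/4}}\ \inf_{\sigma\in\Sigma(U)}\|f-\sigma\|_2 .$$

**Proposition 4.2.** *Every $U\subset\mathscr H$ of dimension $r$ has $\operatorname{err}(U)\gtrsim r^{-2s/d}$. Moreover:*

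1. *For spectral truncation on $n$ i.i.d. uniform inputs with $r=o(n^{d/(2s+2d)})$, we have $\operatorname{err}(U)\gtrsim r^{-s/d}$ with probability tending to one.*
2. *For every $\zeta>0$ and all large $r$, every choice of $r$ Nyström points gives $\operatorname{err}(U)\ge r^{-s/d-\zeta}$.*
3. *For every $U$, restricting the model to $\operatorname{Tr}\mathbf A\le R$ makes the error at least $c_R\,r^{-s/d}$, where $c_R>0$ depends only on $R,s,d$.*

Both propositions are proved in Section 6.4. They reverse the ranking of Nyström and random features that is familiar from linear models (Yang et al. 2012). Item 3 also shows that an analysis at bounded nuclear norm cannot detect the faster rate.

### 4.2 Joint heteroscedastic regression

Let $(x_i,y_i)_{i\le n}$ be i.i.d., with $x_i$ uniform and $y_i\mid x_i\sim\mathcal N(\mu(x_i),v(x_i))$. Allain and Da Veiga (2026, Proposition 4.4) estimate $g^\star=\mu/v$ and $f^\star=1/v$ by minimizing the convex function
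$$\sum_{i=1}^n\Big[y_i^2f_{\mathbf A}(x_i)-2y_ig(x_i)+\frac{g(x_i)^2}{f_{\mathbf A}(x_i)}-\log f_{\mathbf A}(x_i)\Big]+\lambda^g\|g\|_{\mathscr H}^2+\lambda_1\operatorname{Tr}\mathbf A+\lambda_2\|\mathbf A\|_F^2\tag{2}$$
over $g\in\mathscr H$ and $\mathbf A\in\mathbb S^r_+$. They show that a minimizer $(\hat g,\hat{\mathbf A})$ exists when the three penalties are positive. We write $\hat f=f_{\hat{\mathbf A}}$, $\hat\mu=\hat g/\hat f$ and $\hat v=1/\hat f$.

**Proposition 4.3.** *Fix $R,\delta>0$. Let $t=n^{-2s/(2s+d)}$ and $m=\lceil n^{1/(4s+2d)}\rceil$. Use the features $U_{B_m\cup mB_m}$, of rank $r\asymp n^{d/(4s+2d)}$, with*
$$\lambda^g=nt,\qquad0<\lambda_1\le nt^2,\qquad0<\lambda_2\le nt^3 .$$
*Uniformly over $\|g^\star\|_{\mathscr H},\|f^\star\|_{\mathscr H}\le R$ and $f^\star\ge\delta$, the squared $L^2$ errors of $\hat g$, $\hat f$, $\hat\mu$ and $\hat v$ are $\mathcal O_P(n^{-2s/(2s+d)})$.*

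The proof is given in Section 6.5. This is the classical rate for smoothness $s$ (Stone 1982). By Proposition 4.2, no fixed feature map with a rank of smaller order can even approximate all of $\mathcal G_{1/4}$ that well. Spectral truncation at this rank cannot do so either.

For the Matérn 5/2 kernel in dimension one, the rank is of order $n^{1/14}$ instead of $n^{1/7}$. The dual formulation of Allain and Da Veiga (2026) applies unchanged, with $\mathbf V=(\Phi(x_1),\dots,\Phi(x_n))$.

## 5 Conclusion

Approximating a kernel and choosing features for a kSoS model are different problems. For targets that stay away from zero, well-chosen features use a constant fraction of the parameters of the PSD matrix, and the square root of the linear rank suffices. For targets that may approach zero, no feature map achieves this gain.

Two questions remain open. One is the exact threshold when $d\ge2$ and $s>4$. The other is the threshold for the RKHS ball, where we only treated fixed margins.

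## 6 Proofs

### 6.1 Notations

We write $\mathcal T_m=U_{B_m}$ for the real trigonometric polynomials of degree at most $m$, and $\Sigma_m=\Sigma(\mathcal T_m)$. If a complex trigonometric polynomial $u$ has its spectrum in $\Lambda$, then $|u|^2=(\operatorname{Re}u)^2+(\operatorname{Im}u)^2\in\Sigma(U_\Lambda)$. In particular, this cone contains the non-negative constants. We use Bernstein's inequality $\|\nabla P\|_\infty\lesssim m\|P\|_\infty$ for $P\in\mathcal T_m$.

We fix a smooth function $0\le\chi\le1$ supported in $[1/4,3/4]^d$, with $\bar\chi=\int\chi>0$. For an integer $\ell$, the bumps $\chi_j(x)=\chi(\ell x-j)$, $j\in\{0,\dots,\ell-1\}^d$, have disjoint supports. For some $c_0>0$ they satisfy
$$\Big\|c_0\ell^{-s}\sum_jz_j\chi_j\Big\|_{C^s}\le\frac14\qquad\text{whenever all }|z_j|\le1.\tag{3}$$

### 6.2 Upper bound

We first treat high frequencies, then low frequencies, and finally sum over the scales. The first lemma follows the polynomial kernel method (Fang and Fawzi 2021; Bach and Rudi 2023).

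**Lemma 6.1.** *There is an integer $C_1=C_1(d)$ such that $P+2\|P\|_\infty\in\Sigma_{C_1m}$ for every $P\in\mathcal T_m$.*

*Proof.* Let $W$ be the square of the tensor Fejér kernel of degree $C_1m$, normalized to have integral one. This is Jackson's kernel, whose first absolute moment is $\mathcal O(1/(C_1m))$. For $C_1$ large, Bernstein's inequality gives $\|W*Q-Q\|_\infty\le\frac12\|Q\|_\infty$ on $\mathcal T_m$. Hence $P=W*Q$ for some $Q\in\mathcal T_m$ with $\|Q\|_\infty\le2\|P\|_\infty$, and
$$P+2\|P\|_\infty=\int\big(Q(y)+2\|P\|_\infty\big)W(\cdot-y)\,dy\in\Sigma_{C_1m}.\qquad\square$$

The next lemma represents about $(ab)^d$ frequencies with about $a^d+b^d$ features.

**Lemma 6.2.** *Let $a,b\ge1$ be integers and $\Lambda=B_a\cup aB_{2C_1b}$. For every $P\in\mathcal T_{ab}$,*
$$P+\tfrac32a^{d/2}\|P\|_\infty\in\Sigma(U_\Lambda).$$

*Proof.* We may assume $\|P\|_\infty=1$. Grouping frequencies modulo $a$, write
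$$P(x)=\sum_{\nu\in\{0,\dots,a-1\}^d}e_\nu(x)\,c_\nu(ax),$$
where each $c_\nu$ has its spectrum in $B_b$. Let $G=\sum_\nu|c_\nu|^2\in\mathcal T_{2b}$. Parseval's identity on $(\mathbb Z/a\mathbb Z)^d$ gives
$$G(ax)=a^{-d}\sum_{z\in\{0,\dots,a-1\}^d}P(x+z/a)^2\le1 .$$
By Lemma 6.1, $2-G\in\Sigma_{2C_1b}$, so $x\mapsto2-G(ax)$ belongs to $\Sigma(U_\Lambda)$. We conclude with the identity
$$\sum_\nu\big|a^{-d/4}e_{-\nu}(x)+a^{d/4}c_\nu(ax)\big|^2+a^{d/2}\big(2-G(ax)\big)=2P(x)+3a^{d/2}.\qquad\square$$

For the low frequencies in dimension $d\ge2$, we glue local sums of squares. Zhao and Gan (2026, Theorem 10.9) obtain a fourth-order rate in this way for polynomials of fixed degree. We need a constant that does not depend on the degree, so we give a full proof. The local step is in the spirit of Fefferman and Phong (1978). Here $|z|$ is the Euclidean norm.

**Lemma 6.3.** *Let $T$ be a polynomial of degree at most 3 with $T(z)+|z|^4\ge0$ on $\mathbb R^d$. There is a sum of squares of polynomials $S$, of degree at most 6, such that the coefficients of $S-T$ are bounded by a constant depending only on $d$.*

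*Proof.* Let $Q=T+2|z|^4$ attain its minimum $\rho^4$ at $z_*$, with $\rho\ge0$. Since $Q\ge|z|^4$, we have $|z_*|\le\rho$. In suitably rotated coordinates $y$ centered at $z_*$,
$$Q=\rho^4+\sum_i\alpha_i^2y_i^2+\Gamma(y)+2|y|^4,\qquad\alpha_1\ge\dots\ge\alpha_d\ge0,$$
where $\Gamma$ is a cubic form. Since $Q-\rho^4\ge0$ on each line through $z_*$, the discriminant gives $\Gamma(y)^2\le8|y|^4\sum_i\alpha_i^2y_i^2$.

The restriction of $\Gamma$ to $y_1=\dots=y_{i-1}=0$ therefore has coefficients $\mathcal O(\alpha_i)$. Grouping monomials by their first variable, we obtain
$$\Gamma(y)=\sum_i\alpha_iy_iq_i(y),$$
where $q_i$ is a quadratic form in $y_i,\dots,y_d$ with bounded coefficients.

*First case: $\rho\le1$.* Take $S=\sum_i(\alpha_iy_i+q_i/2)^2$. Then $S-T=2|z|^4-\rho^4-2|y|^4+\frac14\sum_iq_i^2$ has bounded coefficients, because $|z_*|\le1$.

*Second case: $\rho>1$.* The polynomial $\rho^{-4}T(\rho z)$ satisfies the hypothesis, with $\rho$ replaced by 1. Undoing this scaling multiplies coefficients of degree $j$ by $\rho^{4-j}$. It thus suffices to treat $\rho=1$, with the additional requirement that $S-T$ has no term of degree less than 4 in $z$.

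Let $L\ge2$ be a constant to be chosen, let $I=\{i:\alpha_i\ge L\}$, and put $\tilde\alpha_i=(\alpha_i^2-L)^{1/2}$ for $i\in I$. Then $1\le\alpha_i^2/\tilde\alpha_i^2\le1+2/L$. Define
$$S_0=\sum_{i\in I}\Big(\tilde\alpha_iy_i+\frac{\alpha_iq_i}{2\tilde\alpha_i}\Big)^2,$$
$$E=Q-S_0=1+\sum_{i\notin I}(\alpha_i^2y_i^2+\alpha_iy_iq_i)+2|y|^4+\sum_{i\in I}\Big(Ly_i^2-\frac{\alpha_i^2q_i^2}{4\tilde\alpha_i^2}\Big).$$
The coefficients of $E$ are bounded in terms of $d$ and $L$.

We claim that $E\ge1/2$ on $|y|\le1$ when $L$ is large. Let $\bar y$ be $y$ with its coordinates in $I$ set to zero. Since $I$ is an initial segment, $q_i$ does not depend on these coordinates when $i\notin I$. Put
$$Y=\sum_{i\notin I}\big(\alpha_i^2y_i^2+\alpha_iy_iq_i(\bar y)\big)+2|\bar y|^4-\frac14\sum_{i\in I}q_i(\bar y)^2 .$$
With constants independent of $L$,
$$E(y)\ge1+Y+L|y-\bar y|^2-C|y-\bar y|-C/L\ge1+Y-C'/L .$$
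Now let $\hat y$ agree with $y$ outside $I$, and set $\hat y_i=-q_i(\bar y)/(2\alpha_i)=\mathcal O(1/L)$ for $i\in I$. For these indices,
$$\alpha_i^2\hat y_i^2+\alpha_i\hat y_iq_i(\hat y)=\tfrac14q_i(\bar y)^2-\tfrac12q_i(\bar y)q_i(\hat y)=-\tfrac14q_i(\bar y)^2+\mathcal O(1/L).$$
Hence $0\le Q(\hat y)-1\le Y+C/L$. The claim follows for some $L=L(d)$.

The point $z=0$ has $|y|=|z_*|\le1$. The cubic Taylor polynomial $V$ of $\sqrt E$ at $z=0$ therefore has bounded coefficients. For $S=S_0+V^2$, the difference $S-T=V^2-E+2|z|^4$ has bounded coefficients and no term of degree less than 4. □

**Lemma 6.4.** *If $P\in\mathcal T_m$ is non-negative and its derivatives of order four are bounded by $M>0$, then $P+CMm^{-4}\in\Sigma_{4C_1m}$.*

*Proof.* Let $\tau=C'Mm^{-4}$. For $j\in\mathbb Z^d$, let $T_j$ be the cubic Taylor polynomial at $0$ of $z\mapsto P((j+z)/m)/\tau$. For $C'$ large the remainder is at most $|z|^4$, so Lemma 6.3 applies. It gives sums of squares $S_j$, which we choose $m$-periodic in $j$, such that
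$$|\tau S_j(mx-j)-P(x)|\lesssim\tau(1+|mx-j|)^6 .$$
Take a real Schwartz function $\varphi$ with $\int\varphi^2=1$ and Fourier transform supported in $(-1/2,1/2)^d$. Poisson summation gives $\sum_j\varphi(z-j)^2=1$. Hence
$$\sigma(x)=\tau\sum_{j\in\mathbb Z^d}\varphi(mx-j)^2S_j(mx-j)$$
satisfies $\|\sigma-P\|_\infty\lesssim\tau$.

The function $\sigma$ is a finite sum of periodizations $\sum_{l\in\mathbb Z^d}u(x+l)^2$, where $u$ is a Schwartz function with $\hat u$ supported in $[-m/2,m/2]^d$. By Parseval's identity and Poisson summation,
$$\sum_lu(x+l)^2=\int_{[0,1]^d}\Big|\sum_{\omega\in\mathbb Z^d}\hat u(\omega+\theta)e_\omega(x)\Big|^2d\theta\in\Sigma_{2m}.$$
Thus $\sigma\in\Sigma_{2m}$, and it remains to apply Lemma 6.1 to $P-\sigma\in\mathcal T_{4m}$. □

*Proof of Theorem 3.2.* Take $C_0=4C_1$ in (1). Since $\sum_j\gamma_j^{-d}\lesssim1$, we have $|\Lambda_m|\lesssim m^d+J\lesssim m^d$. Moreover, $a_j\le2^j(1+J-j)^2\le3m$ and $a_jb_j\ge2^jm$.

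Fix a smooth even multiplier equal to one on $[-1/2,1/2]^d$ and supported in $[-1,1]^d$. Applying its dilates to $f$ gives $P_K\in\mathcal T_K$, with the standard Jackson estimate $\|f-P_K\|_\infty\lesssim K^{-s}$. We take $P=P_{m^2}$.

*Low frequencies.* The polynomial $P_m+Cm^{-s}$ is non-negative. If $d=1$, it belongs to $\Sigma_m$ by the Fejér–Riesz theorem. If $d\ge2$, its fourth derivatives are $\mathcal O(m^{4-\bar s})$. For $s<4$, this follows from Bernstein's inequality applied to the dyadic differences $P_{2K}-P_K$. For $s\ge4$, it follows from the uniform boundedness of the multipliers on $L^\infty$. Lemma 6.4 then applies, and in all cases
$$P_m+Cm^{-\bar s}\in\Sigma_{C_0m}.$$

*High frequencies.* The difference $\Delta_j=P_{2^jm}-P_{2^{j-1}m}$ lies in $\mathcal T_{a_jb_j}$ and has sup norm $\mathcal O((2^jm)^{-s})$. By Lemma 6.2,
$$\Delta_j+Ca_j^{d/2}(2^jm)^{-s}\in\Sigma(U_{\Lambda_m}).$$
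Since $s>d/2$, the added constants sum to at most
$$Cm^{-s}\sum_{j\ge1}(1+j)^d2^{-j(s-d/2)}\lesssim m^{-s}.$$
The decomposition $P=P_m+\sum_{j=1}^J\Delta_j$ completes the proof. □

### 6.3 Lower bounds

**Lemma 6.5.** *Let $\dim U\le r$ and $0<\eta\le1$. The set $\{\sigma\in\Sigma(U):\int\sigma\le1\}$ can be covered by $(1+8/\eta)^{r\lceil8/\eta^2\rceil}$ balls of radius $\eta$ in $L^1$.*

*Proof.* Diagonalizing in an $L^2$-orthonormal basis of $U$, write $\sigma=\sum_iu_i^2$ with orthogonal $u_i$. Let $Z=\sum_i\epsilon_iu_i$ with independent uniform signs. Then $\|Z\|_2^2=\int\sigma\le1$. Pointwise, $\mathbb EZ^2=\sigma$ and $\operatorname{Var}Z^2\le2\sigma^2$. For $q=\lceil8/\eta^2\rceil$ independent copies,
$$\mathbb E\Big\|\sigma-\frac1q\sum_{l=1}^qZ_l^2\Big\|_1\le\sqrt{2/q}\le\eta/2 .$$
So $\sigma$ is within $\eta/2$ of $|F|^2$ for some $F$ in the unit ball of $U^q\subset L^2(\mathcal X;\mathbb R^q)$. This ball has an $\eta/4$-net of size at most $(1+8/\eta)^{rq}$. On it, $\||F|^2-|F'|^2\|_1\le2\|F-F'\|_2$, which gives the covering. □

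*Proof of Theorem 3.3.* For the first part, let $E$ be the span of $1$ and $\Sigma(U)$, so that $\dim E\le2r^2$. Take the smallest $\ell$ with $N=\ell^d\ge4r^2$. Let $z$ be a vertex of the polytope
$$\Big\{z\in[-1,1]^N:\ \psi=\sum_jz_j\chi_j\text{ is orthogonal to }E\Big\}.$$
At least $N-\dim E\ge N/2$ coordinates of $z$ equal $\pm1$. Hence $\|\psi\|_2^2\gtrsim1$, while $\|\psi\|_\infty\le1$. By (3), $f=3/4+c_0\ell^{-s}\psi$ belongs to $\mathcal F_{1/2}$. For every $\sigma\in\Sigma(U)$,
$$\|f-\sigma\|_1\ge\int(f-\sigma)\psi=c_0\ell^{-s}\|\psi\|_2^2\gtrsim r^{-2s/d}.$$

For the second part, let $N=\ell^d\ge8$ and $h=c_0\ell^{-s}$, and assume $\delta\le h$. By the Varshamov–Gilbert bound (Tsybakov 2009, Lemma 2.9), there are at least $2^{N/8}$ vectors $z\in\{0,1\}^N$ at pairwise Hamming distance at least $N/8$. The functions $f_z=\delta+h\sum_jz_j\chi_j$ lie in $\mathcal F_\delta$ and are $h\bar\chi/8$-separated in $L^1$.

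Suppose that each $f_z$ is within $h\bar\chi/32$ of some $\sigma_z\in\Sigma(U)$. The functions $\sigma_z/(3h)$ then have integral at most one and are $\bar\chi/48$-separated. Lemma 6.5 with $\eta=\bar\chi/100$ gives $N\le C_2r$, where $C_2\ge8$ depends only on $d$. Taking the smallest $\ell$ with $\ell^d>C_2r$ yields a contradiction, and for this choice $h\asymp r^{-s/d}$. □

### 6.4 Specific low-rank approximations

*Proof of Proposition 4.1.* Let $F$ be the tensor Fejér kernel of degree $m_0$. Its translates lie in $\Sigma_{m_0}$, hence so does $F*(f-\delta)$. Put $c_\omega=(1-\hat F(\omega))\hat f(\omega)$. By the Cauchy–Schwarz inequality and dominated convergence,
$$\sum_\omega|c_\omega|\le\Big(\sum_\omega\kappa_\omega(1-\hat F(\omega))^2\Big)^{1/2}\le\delta$$
for $m_0$ large, uniformly in $f$. With sums over $B_K$,
$$\Pi_Kf=F*(f-\delta)+\Big(\delta-\sum_\omega|c_\omega|\Big)+\sum_\omega\big(|c_\omega|+\operatorname{Re}(c_\omega e_\omega)\big).$$
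If $c_\omega\ne0$ and $\omega=\omega'-\omega''$ with $\omega',\omega''\in\Lambda$, then
$$|c_\omega|+\operatorname{Re}(c_\omega e_\omega)=\frac{|c_\omega|}2\Big|e_{\omega''}+\frac{c_\omega}{|c_\omega|}e_{\omega'}\Big|^2 .$$
These are the binomial squares of diagonally dominant certificates (Ahmadi and Majumdar 2019). Hence $\Pi_Kf\in\Sigma(U_\Lambda)$. The error bound holds because $\kappa_\omega\le K^{-2s}$ outside $B_K$.

Case 1 follows from Euclidean division by $m$. For case 2, let $\varpi$ be the sampling probability and $\omega\in B_K\setminus\{0\}$. There are at least $K^d$ pairs $\{\omega',\omega'-\omega\}\subset B_K$. They are the edges of disjoint paths, so at least half of them can be chosen pairwise disjoint. The probability of missing some $\omega$ is thus at most $(2K+1)^d\exp(-\varpi^2K^d/2)$, which tends to zero when $C^2>2d$. □

We now record a standard sampling bound. Write $\langle u,u'\rangle_n=\frac1n\sum_iu(x_i)u'(x_i)$, with associated seminorm $\|\cdot\|_n$. For $0<t\le1$, put $\|u\|_{(t)}^2=\|u\|_2^2+t\|u\|_{\mathscr H}^2$.

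**Lemma 6.6.** *Let $D=t^{-d/(2s)}$. Let $(x_i,\xi_i)$ be i.i.d., with $x_i$ uniform and $\mathbb E[\xi_i\mid x_i]=0$. With suprema over the unit ball of $\|\cdot\|_{(t)}$, define $\eta=\sup_{u,u'}|\langle u,u'\rangle_n-\langle u,u'\rangle_{L^2}|$. Then*
$$\sup_u\|u\|_\infty^2\lesssim D,\qquad\mathbb E\eta^2\lesssim\frac{D^2}n,\qquad\mathbb E\sup_u\Big|\frac1n\sum_i\xi_iu(x_i)\Big|^2\lesssim\frac Dn\,\mathbb E\xi_1^2 .$$

*Proof.* For this Hilbert norm, the representer $k_x$ of evaluation at $x$ has squared norm $\sum_\omega\kappa_\omega/(\kappa_\omega+t)\lesssim D$. This gives the first bound. The other two follow from the variance of an i.i.d. mean, applied to $k_{x_i}\otimes k_{x_i}$ in Hilbert–Schmidt norm and to $\xi_ik_{x_i}$. □

*Proof of Proposition 4.2.*

*General bound and item 3.* Let $E$ be a finite-dimensional space containing the constants. For some $K\asymp(\dim E)^{1/d}$, there is a real $\psi\perp E$ with $\|\psi\|_2=1$ and spectrum in $B_{2K}\setminus B_K$. Since $\|\cdot\|_\infty\lesssim\|\cdot\|_{\mathscr H}$, the function $f=1/2+cK^{-s}\psi$ lies in $\mathcal G_{1/4}$ for $c$ small. Taking $E=\operatorname{span}(1,\Sigma(U))$ proves the general bound.

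For item 3, write $u=u_0+u_1$ with $u_0=\Pi_mu$. For $u\in U$, the function $u^2-u_1^2=2uu_0-u_0^2$ lies in the span $E$ of $U\cdot\mathcal T_m$ and $\mathcal T_{2m}$, and $\dim E\lesssim m^dr$. Young's convolution inequality gives
$$\|u_1^2\|_{\mathscr H}\lesssim\|\hat u_1\|_{\ell^1}\|u_1\|_{\mathscr H}\lesssim m^{d/2-s}\|u\|_{\mathscr H}^2 .$$
If $\sigma=\sum_iu_i^2$ with $\sum_i\|u_i\|_{\mathscr H}^2\le R$, we obtain
$$\|f-\sigma\|_2\ge\int(f-\sigma)\psi\ge K^{-s}\big(c-CRm^{d/2-s}\big).$$
It remains to take $m$ large in terms of $R$.

For the other two items, we use $\psi_K(x)=\cos(2\pi Kx_1)$ and the target $f_K=1/2+cK^{-s}\psi_K\in\mathcal G_{1/4}$. We may assume $\int\sigma\le2$, since otherwise the error exceeds one.

*Item 1.* Let $\mathscr C$ and $\hat{\mathscr C}$ be the operators on $\mathscr H$ with quadratic forms $\|u\|_2^2$ and $\|u\|_n^2$. Let $t\asymp r^{-2s/d}$ be the $r$-th eigenvalue of $\mathscr C$. Lemma 6.6 gives $\eta=\mathcal O_P(r/\sqrt n)=o_P(r^{-s/d})$. We work on the event $\eta\le1/8$, where
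$$\big|\|u\|_n^2-\|u\|_2^2\big|\le\tfrac18\big(\|u\|_2^2+t\|u\|_{\mathscr H}^2\big).$$
By the min–max principle, the eigenvalues of $\hat{\mathscr C}$ on $U$ are at least $3t/4$. The same inequality then gives $\|u\|_n\asymp\|u\|_2\asymp\|u\|_{(t)}$ on $U$.

Let $Q$ project onto the frequencies with $\kappa_\omega\le t/4$, and let $\beta$ be the maximum of $\|Qu\|_{\mathscr H}/\|u\|_n$ on $U$. Each $u\in U$ equals $\hat{\mathscr C}u'$ for some $u'\in U$ with $\|u'\|_n\le\frac4{3t}\|u\|_n$. From $Qu=\mathscr CQu'+Q(\hat{\mathscr C}-\mathscr C)u'$, we get
$$\|Qu\|_{\mathscr H}\le\frac t4\beta\|u'\|_n+\sqrt{2t}\,\eta\|u'\|_{(t)}\le\Big(\frac\beta3+\frac{C\eta}{\sqrt t}\Big)\|u\|_n .$$
So $\beta\lesssim\eta/\sqrt t$, and $\|Qu\|_2\le\sqrt t\|Qu\|_{\mathscr H}\lesssim\eta\|u\|_2$.

Choose $K\asymp r^{1/d}$ larger than the degree of every $(u-Qu)^2$. Then $|\int u^2\psi_K|\le2\|Qu\|_2\|u\|_2$, and therefore $|\int\sigma\psi_K|\lesssim\eta$. It follows that $\|f_K-\sigma\|_2\ge cK^{-s}/2-C\eta$, which proves the claim.

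*Item 2.* Cut the torus into $\ell^d$ half-open cubes, with $\ell=\lceil(2r)^{1/d}\rceil$. At least half of them contain no Nyström point. Let $X$ be the sum of the bumps $\chi_j$ of these cubes, so that $\int X\ge\bar\chi/2$.

View $k$ as a function of $x-x'$. Away from zero, $|\partial^\beta k(x)|\le C_\beta|x|^{-|\beta|}$. Indeed, the $j$-th smooth dyadic piece of its Fourier series contributes at most $C_\beta2^{j(d-2s)}|x|^{-|\beta|}$, which is summable.

Let $k_\ell$ be $k$ multiplied by a smooth cutoff that vanishes within distance $1/(16\ell)$ of zero and equals one beyond $1/(8\ell)$. Then $\|\partial^\beta k_\ell\|_\infty\le C_\beta\ell^{|\beta|}$. Each $u\in U$ is $k*\nu$ for a signed measure $\nu$ on the Nyström points, and $u=k_\ell*\nu$ near the support of $X$. Since $\|u\|_2^2=\sum_\omega\kappa_\omega^2|\hat\nu(\omega)|^2$, the Cauchy–Schwarz inequality gives on this support, with $a=\lceil2s\rceil$,
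$$|\partial^\beta u|\le\|u\|_2\Big(\sum_\omega\kappa_\omega^{-2}\big|\widehat{\partial^\beta k_\ell}(\omega)\big|^2\Big)^{1/2}\le C_\beta\ell^{|\beta|+a}\|u\|_2 .$$
By Leibniz's rule and $\int\sigma\le2$, the derivatives of order $M$ of $X(\sigma-1/2)$ are at most $C_M\ell^{M+2a}$. Integrating by parts $M$ times,
$$\Big|\int X(\sigma-\tfrac12)\psi_K\Big|\le C_M\ell^{2a}(\ell/K)^M .$$
Take $K=\lceil\ell^{1+\zeta d/(2s)}\rceil$ and $M$ large enough that this bound is $o(K^{-s})$. Since $\int X\psi_K^2\ge\bar\chi/4-\mathcal O(\ell/K)$, testing $f_K-\sigma$ against $X\psi_K$ gives
$$\|f_K-\sigma\|_2\gtrsim K^{-s}\gtrsim r^{-s/d-\zeta/2}$$
for large $r$, with constants that may depend on $\zeta$. This proves the claim. □

### 6.5 Joint heteroscedastic regression

*Proof of Proposition 4.3.* Constants may now depend on $R$ and $\delta$. Let $K=m^2$ and $D=t^{-d/(2s)}=nt$. Then $K^{-2s}\asymp t$, and $D/\sqrt n\to0$ because $s>d/2$.

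*First step: a comparison point.* Proposition 4.1, applied to $f^\star/R$, gives $\Pi_Kf^\star=f_{\mathbf A_0}$ with $\mathbf A_0\in\mathbb S_+^r$ for $n$ large. The features lie in $\mathcal T_K$, so $\operatorname{Tr}\mathbf A_0\lesssim K^{2s}\int f^\star\lesssim1/t$. Hence
$$\lambda_1\operatorname{Tr}\mathbf A_0+\lambda_2\|\mathbf A_0\|_F^2\lesssim nt .$$
Put $\theta^\star=(g^\star,f^\star)$ and $\theta_0=(g^\star,\Pi_Kf^\star)$. We have $\|\theta_0-\theta^\star\|_2^2\lesssim t$ and $\|\theta_0-\theta^\star\|_\infty\lesssim K^{d/2-s}\to0$.

*Second step: local growth.* At $\theta=(g,f)$, the loss is $\Psi(\theta)-(2y,-y^2)\cdot\theta$, where $\Psi(g,f)=g^2/f-\log f$. The Hessian of $\Psi$ has first entry $2/f$ and determinant $2/f^3$. It is thus bounded and uniformly positive definite on a compact convex neighborhood of all possible values of $\theta^\star$. Also, $\nabla\Psi(\theta^\star)=(2\mu,-\mu^2-v)$. The vectors $\xi_i=(2y_i,-y_i^2)-\nabla\Psi(\theta^\star(x_i))$ are therefore conditionally centered, with bounded variance.

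Fix $M>0$. Consider any $(g,\mathbf A)$ such that $h=(h_g,h_f)=(g,f_{\mathbf A})-\theta_0$ satisfies $\|h\|_{(t)}=M\sqrt t$, where squared norms of pairs are summed over the components. By Lemma 6.6, $\|h\|_\infty\lesssim MD/\sqrt n\to0$. For $n$ large, the objective (2) at $(g,\mathbf A)$, minus its value at $(g^\star,\mathbf A_0)$, is thus at least $n$ times
$$c\|h\|_n^2+\frac t2\|h_g\|_{\mathscr H}^2-C\|\theta_0-\theta^\star\|_n\|h\|_n-\Big|\frac1n\sum_i\xi_i\cdot h(x_i)\Big|-Ct .\tag{4}$$
Here we used $\|g^\star+h_g\|_{\mathscr H}^2\ge\frac12\|h_g\|_{\mathscr H}^2-\|g^\star\|_{\mathscr H}^2$.

Since $h_f\in\mathcal T_{2K}$, we have $\|h_f\|_{(t)}\lesssim\|h_f\|_2$. Lemma 6.6 gives $\eta=o_P(1)$. With probability tending to one, the first two terms of (4) therefore sum to at least $c'\|h\|_{(t)}^2$, and $\|h\|_n\le2\|h\|_{(t)}$.

By Lemma 6.6 and $\mathbb E\|\theta_0-\theta^\star\|_n^2\lesssim t$, the next two terms have total size at most $Z\sqrt t\,\|h\|_{(t)}$. Here $Z$ does not depend on $h$ or $M$, and $\mathbb EZ^2\lesssim1$. So (4) is at least
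$$t\,(c'M^2-ZM-C).$$
For $M$ large and then $n$ large, this is positive with probability arbitrarily close to one.

*Third step: conclusion by convexity.* Work on this event, and suppose that $\|(\hat g,\hat f)-\theta_0\|_{(t)}\ge M\sqrt t$. The segment from $(g^\star,\mathbf A_0)$ to the minimizer then contains a point with $\|h\|_{(t)}=M\sqrt t$. By convexity, its objective is at most that of $(g^\star,\mathbf A_0)$, which contradicts the second step.

Hence $\|(\hat g,\hat f)-\theta^\star\|_2^2=\mathcal O_P(t)$ and $\|(\hat g,\hat f)-\theta^\star\|_\infty=o_P(1)$. The map $(g,f)\mapsto(g/f,1/f)$ is Lipschitz near the values of $\theta^\star$, so the same rate holds for $\hat\mu$ and $\hat v$. □
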